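# Generic Smoothness and Optimality Conditions for Two-Stage Stochastic Programs with Equilibrium Constraints: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the second stage of a stochastic mathematical program with equilibrium constraints (SMPEC) has multiple equilibria, its optimal value can jump where the best equilibrium disappears. We determine how much randomness makes a generic problem of this kind smooth. Suppose that there are $n$ first stage variables and $d$ random variables with a bounded, compactly supported density. The second stage value may be any locally bounded Borel function of parameters that depend smoothly on both. "Generic" means that almost any polynomial of suitable degree in the same $d$ random variables is added to these parameters. First, we prove that the expected value function is generically $C^k$ everywhere once $d\ge \log n/\log\beta_k+O(\log\log n)$, where $\beta_k=(k+1)^{1+1/k}/k$, whatever the size of the second stage. Second, we show that this threshold is sharp up to the $\log\log n$ term. For $k=1$ it is $\log_4 n$: twenty random variables suffice for a million decision variables, and ten do not. Third, for semialgebraic second stage problems that are uniformly solvable near the given parameters, and for continuous densities, we obtain above this threshold a generic gradient formula valid at every feasible point. It gives a necessary optimality condition with no second stage constraint qualification, in which abnormal multipliers contribute a surface integral.

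**Key words.** stochastic mathematical program with equilibrium constraints, multiple equilibria, generic differentiability, abnormal multipliers, S-stationary points

**AMS subject classifications.** 90C15, 90C46, 90C31, 90C33, 42B25

## 1. Introduction

We consider the two-stage problem

$$\min_{x\in X}\ f_1(x)+\mathbb E\,[v(h(x,\xi))],\tag{1.1}$$

where $X\subset\mathbb R^n$ is closed, $f_1$ is continuously differentiable, $\xi$ is a random vector in $\mathbb R^d$, $h:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ is smooth, and $v(r)$ is the optimal value of

$$\mathcal P(r):\qquad \min_{y,z}\ f_2(r,y,z)\quad\text{s.t.}\quad 0\in F(r,y,z)+\mathcal N_{\mathcal C}(z),\quad \psi(r,y,z)\le0.\tag{1.2}$$

Here $\mathcal N_{\mathcal C}$ is the limiting normal cone to a closed set $\mathcal C$. The choice $h(x,\xi)=(x,\xi)$ gives the two-stage SMPEC studied by Xu and Ye [22], which goes back to Patriksson and Wynter [15].

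Xu and Ye addressed the problem of finding first order conditions when (1.2) has multiple equilibria. Their conditions use expectations of second stage M-multipliers. They require the no nonzero abnormal multipliers constraint qualification (NNAMCQ) in every scenario, which makes $v$ locally Lipschitz. This excludes a basic effect of multiple equilibria. Consider

$$\min_z\ z\quad\text{s.t.}\quad 0\in r-z+\mathcal N_{[0,1]}(z).\tag{1.3}$$

One may read $z$ as the share of customers adopting a rival's technology, whose cost is $r$ and whose benefit is $z$. For $0<r<1$ the equilibria are $0$, $r$, and $1$. The leader's preferred equilibrium disappears when $r$ becomes negative, and $v=\mathbf 1_{\{r<0\}}$. NNAMCQ fails at the optimal solution only when $r=0$. This is typically an event of probability zero, yet it carries the whole derivative of the expected cost.

Leibniz rules for subdifferentials have since been extended considerably [3, 13, 14], and the value function approach to SMPECs remains active [19]. For non-Lipschitz integrands, these rules are sequential or need additional growth conditions. Another line of research obtains regularity of the expectation from the distribution. For linear, mixed-integer, and bilevel linear recourse, the standard results assume that the whole right-hand side has a density [2, 12, 18]. Mollification and Gaussian smoothing handle general discontinuous functions by introducing $n$ new random variables [5, 11]. Surface integral formulas for derivatives of probability functions [20] assume that the boundary in the scenario space is nondegenerate at the given $x$. An optimal $x$ need not have this property.

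In many models a few random factors drive a large system. We therefore ask how large $d$ must be for a *typical* problem (1.1) to be smooth at *every* $x$. Let $\Pi_N$ be the space of real polynomials of degree at most $N$ on $\mathbb R^d$. For $\theta\in\Theta_N:=(\Pi_N)^m$ put

$$h_\theta(x,\xi):=h(x,\xi)+\theta(\xi),\qquad V_\theta(x):=\mathbb E[v(h_\theta(x,\xi))].$$

We call a property generic if it holds for Lebesgue almost every $\theta$, in the spirit of prevalence [10] and of genericity results for deterministic MPECs [17]. The perturbation is deterministic, may be arbitrarily small, and introduces no new randomness. When $d<m$, the distribution of $h_\theta(x,\xi)$ remains singular. Our contributions, for $\xi$ with a bounded and compactly supported density, are the following.

- Let $v$ be any locally bounded Borel function. If positive integers $k,D$ satisfy
$$kD<d\qquad\text{and}\qquad 4d(d+1)D\,n\le\binom{d+D-1}{d},\tag{1.4}$$
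then $V_\theta\in C^k(\mathbb R^n)$ for almost every $\theta\in\Theta_N$, for each $N\ge D$ (Theorem 3.2). Neither $m$ nor the size of (1.2) enters this condition.

- If instead $n\ge\binom{d+D}{d}$ for an even $D$ with $kD\ge d$, then there is an SMPEC for which $C^k$ smoothness fails under all small smooth perturbations of the data (Theorem 3.5). Together these results locate the threshold at $\log n/\log\beta_k+O(\log\log n)$ (Corollary 3.6).

- Suppose that (1.4) holds with $k=1$, that $N\ge\max\{D,2n+1\}$, and that the density is continuous. For semialgebraic second stage problems satisfying a solvability assumption, we compute $\nabla V_\theta(x)$ for almost every small $\theta$ and every $x$ in a compact feasible set. This gives an optimality condition with integrable S-multipliers and a surface integral of abnormal multipliers (Theorem 5.4). The surface term cannot be omitted (Example 5.5).

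The closest smoothing result known to us is that of Galeati and Gubinelli [7]. They show that the average of a fixed irregular function along a prevalent continuous path is smooth, an effect that relies on the roughness of the path. Our perturbations are polynomials, and the smoothing comes from their number of variables. A logarithmic dimension also appears in Bourgain's work on Besicovitch sets of planes [1]. Our main estimate concerns a variant of the Parsell–Vinogradov system [9] in which the weights are free. Its proof uses a determinant inequality of the type studied by Gressman [8] and the familiar combination of a change of variables with Bézout's theorem, also used there.

Section 2 develops these estimates, and section 3 establishes the threshold. Sections 4 and 5 contain the gradient formula and the optimality conditions. Section 6 discusses the scope of the results.

## 2. Preliminary definitions and results

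### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, the Lebesgue measure of a set, and the length of a multi-index. Polynomials carry the Euclidean norm of their coefficients. We write $\mathcal H^j$ for Hausdorff measure and $\widehat{\mathcal N}$ for the regular normal cone [16]. For noninteger $s$, $C^s(\mathbb R^n)$ denotes the local Hölder class. Positive constants $c,C$ may change from line to line. We use the area and coarea formulas as in [6].

**Assumption 2.1.** The mapping $h$ is $C^\infty$, and $\xi$ has a bounded Borel density $\rho$ with compact support $\Xi$.

This assumption holds throughout. After translating and scaling $\xi$, we may suppose that $\Xi$ lies in the interior of $K:=[0,1]^d$. For an integer $D\ge2$ we put

$$M:=\dim\Pi_{D-1}=\binom{d+D-1}{d}.$$

### 2.2. Sublevel sets of polynomials

The first lemma is a nonconcentration inequality in the sense of [8]. We give a short proof of the version we need.

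**Lemma 2.2.** *For every $\varepsilon>0$ there is $c>0$ such that each Borel set $A\subset K$ of positive measure contains points $\xi_1,\dots,\xi_M$ with*

$$\big|\det(\xi_i^\alpha)_{i\le M,\ |\alpha|\le D-1}\big|\ge c\,|A|^{(1+\varepsilon)M(D-1)/(d+1)}.$$

*Proof.* Order monomials lexicographically, comparing the last exponent first. We claim that there is $t\in(0,1]^d$ with $t_1\cdots t_d\ge c|A|^{1+\varepsilon}$ such that

$$\sup_A|P|\ge c|a|\,t^\alpha\quad\text{whenever }P\in\Pi_{D-1}\text{ has leading term }a\zeta^\alpha.\tag{2.1}$$

A monic polynomial of degree $j\ge1$ in one variable has modulus at least $u^j$ outside $j$ intervals of length $2u$. This proves the claim for $d=1$, with $t_1=|A|$.

For $d>1$, let $A'(u)$ be the set of $\zeta'\in[0,1]^{d-1}$ over which the fiber of $A$ has measure at least $u$. We have $|A|=\int_0^1|A'(u)|\,du$, and $u^{-1/(1+\varepsilon)}$ is integrable. Hence some $t_d\in(0,1]$ satisfies

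$$t_d\,|A'(t_d)|^{1+\varepsilon}\ge c|A|^{1+\varepsilon}.$$

Write $P=P_0(\zeta')\zeta_d^{\alpha_d}$ plus terms of lower degree in $\zeta_d$. The one-dimensional case gives $\sup_A|P|\ge c\,t_d^{\alpha_d}\sup_{A'(t_d)}|P_0|$. Induction applied to $A'(t_d)$ proves the claim.

List the multi-indices in increasing order as $\alpha^1,\dots,\alpha^M$, and let $\delta_i$ be the leading $i\times i$ minor of the matrix, with $\delta_0=1$. As a polynomial in $\xi_i$, this minor has leading term $\delta_{i-1}\xi_i^{\alpha^i}$. By (2.1) we can choose the points successively so that $|\delta_i|\ge c|\delta_{i-1}|t^{\alpha^i}$.

By symmetry among the $d+1$ numbers $\alpha_1,\dots,\alpha_d,D-1-|\alpha|$, each component of $\sum_i\alpha^i$ equals $M(D-1)/(d+1)$. The result follows. ∎

For a subspace $W\subset\Pi_{D-1}$ define

$$\tau_W(\xi):=\max\{|P(\xi)|:P\in W,\ |P|\le1\}.$$

**Lemma 2.3.** *Let $q<M$ be a nonnegative integer, and let*

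$$0<\kappa<\kappa^*:=\frac{(M-q)(d+1)}{M(D-1)}.$$

*Then $\int_K\tau_W^{-\kappa}\,d\xi\le C$, uniformly over subspaces $W$ of codimension at most $q$.*

*Proof.* Let $A=\{\xi\in K:\tau_W(\xi)\le u\}$. Choose an orthonormal basis of $\Pi_{D-1}$ whose first $M-q$ members lie in $W$. In this basis we see that the determinant in Lemma 2.2 has modulus at most $Cu^{M-q}$ for any points of $A$. Thus $|A|\le Cu^{\kappa^*/(1+\varepsilon)}$. It remains to take $\varepsilon$ with $\kappa^*/(1+\varepsilon)>\kappa$. ∎

### 2.3. Approximate linear relations among scenarios

Fix a positive integer $p$ and $c_0\in(0,1]$. Let $R_\delta$ be the set of $(\xi_1,\dots,\xi_p)\in K^p$ for which there are real numbers $a_j$ with $c_0\le|a_j|\le1$ and

$$\Big|\sum_{j=1}^p a_j\xi_j^\alpha\Big|\le\delta\qquad\text{for all }|\alpha|\le D.$$

**Theorem 2.4.** *Suppose that $q:=(d+1)(p-1)<M$ and*

$$0<\sigma<\frac{d(M-q)}{DM-q}.$$

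*Then $|R_\delta|\le C\delta^{p\sigma}$ for $0<\delta\le1$.*

*Proof.* We may assume $\delta\le c_0/2$. Given a tuple $\boldsymbol\xi=(\xi_1,\dots,\xi_p)$, put

$$W_j:=\{P\in\Pi_{D-1}:P(\xi_i)=0,\ \nabla P(\xi_i)=0\text{ for }i<j\},$$

and let $\tau_j:=\tau_{W_j}(\xi_j)$ and $\tau:=\tau_1\cdots\tau_p$. These functions are semialgebraic, hence measurable. The space $W_j$ has codimension at most $q$ and depends only on the earlier points. Integrating in the order $\xi_p,\dots,\xi_1$ and using Lemma 2.3, we get $\int_{K^p}\tau^{-\kappa}\le C$ for $0<\kappa<\kappa^*$. Therefore

$$|\{\tau\le u\}|\le Cu^\kappa.\tag{2.2}$$

We next treat tuples with $\tau>u$. Define $\Phi_\alpha(\boldsymbol\xi,a):=\sum_ja_j\xi_j^\alpha$ for $|\alpha|\le D$. Choose $P_j\in W_j$ with $|P_j|\le1$ and $|P_j(\xi_j)|=\tau_j$, and set

$$P_{j0}:=P_j,\qquad P_{jl}(\zeta):=(\zeta_l-\xi_{jl})P_j(\zeta)\quad(1\le l\le d).$$

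These polynomials lie in $\Pi_D$, have bounded coefficients, and vanish together with their gradients at $\xi_i$ for $i<j$.

Keep them fixed, and differentiate the $(d+1)p$ functions $\sum_i a_iP_{jl}(\xi_i)$ with respect to the $(d+1)p$ variables $(a_i,\xi_i)$. The Jacobian is block triangular, and its $j$th diagonal block is

$$\begin{pmatrix}P_j(\xi_j)&a_j\nabla P_j(\xi_j)^T\\0&a_jP_j(\xi_j)I_d\end{pmatrix}.$$

If all $|a_j|\ge c_0/2$, its determinant has modulus at least $c\tau^{d+1}$. This Jacobian is the product of a bounded matrix and $\nabla\Phi$. By the Cauchy–Binet formula, some set $I$ of $(d+1)p$ multi-indices satisfies

$$|\det\nabla\Phi_I(\boldsymbol\xi,a)|\ge cu^{d+1}.\tag{2.3}$$

Let $S$ be the set of $(\boldsymbol\xi,a)\in K^p\times\mathbb R^p$ such that $\tau>u$, all $|a_j|\in[c_0/2,2]$, and all $|\Phi_\alpha|\le(p+1)\delta$. Let $S_I$ be the part of $S$ on which (2.3) holds. By Bézout's theorem, each fiber of $\Phi_I$ has at most $(D+1)^{(d+1)p}$ points with nonsingular Jacobian. The area formula gives $u^{d+1}|S_I|\le C\delta^{(d+1)p}$. Summing over $I$, we obtain the same bound for $S$.

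Over each tuple in $R_\delta\cap\{\tau>u\}$, the section of $S$ contains a cube of side $2\delta$ in $\mathbb R^p$. Together with (2.2), this yields

$$|R_\delta|\le C\big(u^\kappa+\delta^{dp}u^{-(d+1)}\big).$$

Taking $u=\delta^{dp/(\kappa+d+1)}$ gives $|R_\delta|\le C\delta^{pd\kappa/(\kappa+d+1)}$. Finally, $d\kappa/(\kappa+d+1)$ increases to $d(M-q)/(DM-q)$ as $\kappa\uparrow\kappa^*$. ∎

### 2.4. Averages of oscillating functions

**Definition 2.5** (admissible exponents). A number $s>0$ is *admissible* for $(n,d,D)$ if there is an even $p\ge2$ with $q=(d+1)(p-1)<M$ and

$$s<\frac{d(M-q)}{DM-q}-\frac np.$$

The admissible numbers form an open set.

**Lemma 2.6.** *If (1.4) holds, then $k$ is admissible.*

*Proof.* Condition (1.4) forces $D\ge2$. Take $p=2Dn$, so that $q<M/(2d)$. Since $d/D\ge k+1/D$,

$$\frac{d(M-q)}{DM-q}-\frac np\ \ge\ \frac dD-\frac{dq}{DM}-\frac1{2D}\ >\ k.\qquad∎$$

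A bounded Borel function $w:\mathbb R^m\times K\to\mathbb R$ has *frequency* $\lambda\ge1$ if, for every $\xi$, the Fourier transform of $w(\cdot,\xi)$ is supported in $\{\lambda/2\le|\omega|\le2\lambda\}$. By Bernstein's inequality, its $r$-derivatives of order $j$ are then bounded by $C\lambda^j\|w\|_\infty$, where $\|\cdot\|_\infty$ is the supremum norm.

**Proposition 2.7.** *Let $s$ be admissible and $N\ge D$. Let $\mathcal X\subset\mathbb R^n$ and $B\subset\Theta_N$ be closed balls, and let $\gamma$ be a multi-index. Let $\mathcal Q$ be a finite family of Borel subsets of $K$ covering no point more than $2^d$ times. Then every $w$ of frequency $\lambda$ satisfies*

$$\int_B\ \max_{Q\in\mathcal Q}\ \sup_{x\in\mathcal X}\Big|\partial_x^\gamma\int_Qw(h_\theta(x,\xi),\xi)\,d\xi\Big|\,d\theta\le C\lambda^{|\gamma|-s}\|w\|_\infty,\tag{2.4}$$

*with $C$ independent of $w$, $\lambda$, and $\mathcal Q$.*

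*Proof.* Take $p$ from Definition 2.5 and put $\sigma=s+n/p$. We first show that

$$\sum_Q\int_B\Big|\int_Qw(\theta(\xi),\xi)\,d\xi\Big|^pd\theta\le C\lambda^{-p\sigma}\|w\|_\infty^p.\tag{2.5}$$

Choose a Schwartz function $\chi\ge0$ on $\Theta_N$ with $\chi\ge1$ on $B$ and with Fourier transform supported in the unit ball. Since $p$ is even, the left side of (2.5) is at most $2^d\int_{K^p}|A|$, where

$$A(\xi_1,\dots,\xi_p):=\int\chi(\theta)\prod_{j=1}^pw(\theta(\xi_j),\xi_j)\,d\theta.$$

Clearly $|A|\le C\|w\|_\infty^p$. Moreover, $A$ vanishes unless there are $\omega_j\in\mathbb R^m$ with

$$\lambda/4\le|\omega_j|\le4\lambda,\qquad\Big|\sum_j\xi_j^\alpha\omega_j\Big|\le1\quad(|\alpha|\le N).\tag{2.6}$$

To see this, replace $w(r,\xi_j)$ by $w(r,\xi_j)\chi_0(\varepsilon r)$, where $\chi_0$ is a Schwartz function with compactly supported Fourier transform and $\chi_0(0)=1$. For small $\varepsilon$ the new factors are Schwartz functions with Fourier transforms supported in the annulus in (2.6). Insert their Fourier inversion formulas and integrate first in $\theta$. The result is zero if (2.6) has no solution. Now let $\varepsilon\to0$.

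Given a solution of (2.6), there is a unit vector $e$ with $|\langle e,\omega_j\rangle|\ge c|\omega_j|$ for all $j$, where $c$ depends only on $m$ and $p$. Indeed, for small $c$ each inequality excludes less than a fraction $1/p$ of the sphere. The numbers $a_j=\langle e,\omega_j\rangle/(4\lambda)$ show that the tuple lies in $R_{1/(4\lambda)}$, with $c_0=c/16$. Theorem 2.4 gives (2.5).

For fixed $x$, the function $(r,\xi)\mapsto\partial_x^{\gamma'}[w(h(x,\xi)+r,\xi)]$ has frequency $\lambda$. Its norm is at most $C\lambda^{|\gamma'|}\|w\|_\infty$, locally uniformly in $x$. Thus (2.5) applies to all $x$-derivatives of the integrals in (2.4).

Let $\mathcal X'$ be the unit neighborhood of $\mathcal X$. The Sobolev inequality on balls of radius $1/\lambda$ gives

$$\sup_{\mathcal X}|g|^p\le C\lambda^n\sum_{|\gamma'|\le n}\lambda^{-p|\gamma'|}\int_{\mathcal X'}|\partial^{\gamma'}g|^p\,dx.$$

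Apply it to $g=\partial_x^\gamma\int_Qw(h_\theta,\xi)\,d\xi$, sum over $Q$, and integrate over $B$. The result is at most $C\lambda^{n+p|\gamma|-p\sigma}\|w\|_\infty^p$. Hölder's inequality gives (2.4). ∎

Fix a real Schwartz function $\varphi$ on $\mathbb R^m$ whose Fourier transform equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. With convolution taken in $r$, put

$$\varphi_j(r)=2^{jm}\varphi(2^jr),\qquad\Delta_0w=\varphi*w,\qquad\Delta_jw=(\varphi_j-\varphi_{j-1})*w\quad(j\ge1).$$

If $w$ is bounded, the partial sums of $\sum_j\Delta_jw$ are uniformly bounded and converge to $w$ at each Lebesgue point of $w(\cdot,\xi)$. For $j\ge1$, $\Delta_jw$ has frequency $2^j$. For $\Delta_0w$, estimate (2.4) holds with $\lambda=1$ by Bernstein's inequality.

## 3. Smoothness of the expected value function

### 3.1. Sufficiency

In this subsection $v$ may also depend directly on $\xi$, so that

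$$V_\theta(x)=\mathbb E[v(h_\theta(x,\xi),\xi)].$$

Data that do not involve $x$ can then be left unperturbed. Since $h_\theta(x,\xi)$ may have a singular distribution, we must first control null sets simultaneously for all $x$.

**Lemma 3.1.** *Suppose that some $s$ is admissible and that $N\ge D$. Let $A\subset\mathbb R^m\times K$ be a Borel null set. Then for almost every $\theta\in\Theta_N$, the set $\{\xi\in K:(h_\theta(x,\xi),\xi)\in A\}$ is null for every $x\in\mathbb R^n$.*

*Proof.* Fix balls $\mathcal X$ and $B$. Let $O\supset A$ be relatively open with $|O|\le\varepsilon^2$. Let $K_\varepsilon$ be the set of $\xi$ for which the section of $O$ has measure at most $\varepsilon$. Then $|K\setminus K_\varepsilon|\le\varepsilon$.

For a continuous function $g$ with $0\le g\le\mathbf 1_O$, put $w=g\mathbf 1_{K_\varepsilon}(\xi)$. We have $w=\sum_j\Delta_jw$ everywhere, and $\|\Delta_jw\|_\infty\le C\min\{1,2^{jm}\varepsilon\}$. Apply (2.4) to each term and then let $g\uparrow\mathbf 1_O$. This gives

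$$\int_B\sup_{x\in\mathcal X}\big|\{\xi:(h_\theta(x,\xi),\xi)\in O\}\big|\,d\theta\le\varepsilon|B|+C\sum_{j\ge0}2^{-js}\min\{1,2^{jm}\varepsilon\}.$$

The right side tends to zero with $\varepsilon$. Hence the infimum of the integrand along a sequence $\varepsilon\to0$ vanishes almost everywhere on $B$. Countably many balls complete the proof. ∎

**Theorem 3.2** (generic smoothness). *Let $v:\mathbb R^m\times K\to\mathbb R$ be Borel and locally bounded. Let $s$ be admissible for $(n,d,D)$, and let $N\ge D$. Then $V_\theta\in C^s(\mathbb R^n)$ for almost every $\theta\in\Theta_N$, and*

$$\int_B\|V_\theta\|_{C^s(\mathcal X)}\,d\theta<\infty\tag{3.1}$$

*for all closed balls $\mathcal X$ and $B$. In particular, (1.4) implies that $V_\theta\in C^k(\mathbb R^n)$ for almost every $\theta$.*

*Proof.* Once $\mathcal X$ and $B$ are fixed, only a bounded set of parameters $r$ occurs. After multiplying $v$ by a smooth cutoff, we may assume that it is bounded. Put

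$$V_{\theta,j}(x):=\int_K\Delta_jv(h_\theta(x,\xi),\xi)\rho(\xi)\,d\xi.$$

The set on which $\sum_j\Delta_jv$ fails to converge to $v$ is Borel and null. By Lemma 3.1 and dominated convergence, for almost every $\theta\in B$ we have $V_\theta(x)=\sum_jV_{\theta,j}(x)$ at every $x\in\mathcal X$.

Choose an admissible $s'>s$. Applying (2.4) to $w=\rho\,\Delta_jv$ gives

$$\int_B\|V_{\theta,j}\|_{C^l(\mathcal X)}\,d\theta\le C2^{j(l-s')}$$

for each integer $l\ge0$. The same bound holds with $s$ in place of $l$, because for $l=\lfloor s\rfloor$,

$$\|g\|_{C^s}\le C\big(2^{j(s-l)}\|g\|_{C^l}+2^{j(s-l-1)}\|g\|_{C^{l+1}}\big).$$

Summation over $j$ shows that the series converges in $C^s(\mathcal X)$ for almost every $\theta$, and proves (3.1). The last assertion follows from Lemma 2.6. ∎

*Remark* 3.3. The theorem applies to pessimistic values, other equilibrium selections, and mixed-integer recourse, provided the value is Borel and locally bounded. We note two further consequences.

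- If $d\ge2$, then for every $n$ some $s>0$ is admissible once $D$ is large. Take the largest even $p$ with $(d+1)p\le M/2$. The first term in Definition 2.5 is then at least $d/(2D)$, while $n/p=O(D^{-d})$. Two random variables therefore give generic Hölder continuity.
- If $v$ is locally Lipschitz in $r$, uniformly in $\xi$, then $\|\Delta_jv\|_\infty\le C2^{-j}$ and the proof gives $V_\theta\in C^{1+s}$. In the Lipschitz setting of [22], two random variables thus suffice for generic continuous differentiability.

The theorem also gives a statement about almost every instance, with no reference to perturbations. Consider second stage data $(f_2,F,\psi)$ that are polynomials in $(x,y,z,\xi)$. Give each $x_i$ weight $D$ and every other variable weight one. Let $\mathcal D$ be the finite-dimensional space of data whose weighted degree is at most a fixed number. Restrict $(y,z)$ to a fixed compact set, and let the recourse cost be the smaller of the optimal value and a fixed finite fallback cost.

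**Corollary 3.4.** *Under (1.4), the expected recourse cost belongs to $C^k(\mathbb R^n)$ for Lebesgue almost every element of $\mathcal D$.*

*Proof.* The recourse cost is locally bounded and jointly lower semicontinuous in $(x,\xi)$ and the data. Let $\mathcal E\subset\mathcal D$ be the exceptional set.

The expectation is $C^k$ exactly when a sequence of its mollifications is Cauchy in $C^k$ on every ball and converges to it at every $x$. The first condition is Borel in the data, and failure of the second defines the projection of a Borel set. Thus $\mathcal E$ is an analytic set, so it and its continuous preimages are Lebesgue measurable.

For $\theta\in(\Pi_D)^n$, the substitution $x\mapsto x+\theta(\xi)$ defines a linear automorphism $A_\theta$ of $\mathcal D$. Theorem 3.2 with $h(x,\xi)=x$ shows that each $a\in\mathcal D$ satisfies $A_\theta a\notin\mathcal E$ for almost every $\theta$. By Fubini's theorem, $A_\theta^{-1}\mathcal E$ is null for some $\theta$. Hence $\mathcal E$ is null. ∎

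### 3.2. Sharpness

**Theorem 3.5** (stable nonsmoothness). *Let $k\ge1$ be an integer, let $D$ be even with $kD\ge d$, and let $n\ge\binom{d+D}{d}$. For every density satisfying Assumption 2.1, there is an SMPEC with second stage (1.3) and polynomial $h$ that has the following property. For all $C^\infty$ second stage data $\tilde f_2(x,z,\xi)$, $\tilde F(x,z,\xi)$ sufficiently close to its data in the $C^{D+1}$ norm on a fixed compact set, the expected value function is not $C^k$.*

*Proof.* Translate and scale $\xi$ so that $\Xi$ lies in the unit ball and $0$ is a Lebesgue point of $\rho$ with positive value. Then $\mathbb P(|\xi|<u)\ge cu^d$ for $0<u\le1$.

By freezing surplus variables, we may assume $n=\dim\Pi_D$. Identify $x$ with a polynomial $x(\xi)\in\Pi_D$ and put $h(x,\xi)=x(\xi)$. The data are then $f_2=z$ and $F=x(\xi)-z$. Let $x_0(\xi)=|\xi|^D$. Suppose that the perturbed data are $\varepsilon$-close to these on

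$$\{|x-x_0|\le1\}\times[0,1]\times\{|\xi|\le1\}.$$

For small $\varepsilon$, $\tilde f_2$ increases in $z$ at rate at least $1/2$, and $\tilde F$ decreases in $z$. Put $g(x,\xi)=\tilde F(x,0,\xi)$. If $g\ge0$, then $z=0$ is an optimal equilibrium. If $g<0$, then $z=1$ is the only equilibrium. Hence the expected value is the sum of the smooth function $\mathbb E[\tilde f_2(x,0,\xi)]$ and

$$V^1(x):=\mathbb E\big[(\tilde f_2(x,1,\xi)-\tilde f_2(x,0,\xi))\,\mathbf 1_{\{g(x,\xi)<0\}}\big].$$

The Taylor polynomial of degree $D$ of $g(x,\cdot)$ at $0$ has the form $x+e(x)$, where $e$ is smooth and $\|e\|_{C^1}\le C\varepsilon$. By the contraction principle and the implicit function theorem, the equation $x+e(x)=x_0-t$ has a smooth solution $x(t)$ for $|t|<1/2$, with $|x(t)-x_0|<1$. Taylor's theorem gives

$$\big|g(x(t),\xi)-|\xi|^D+t\big|\le C\varepsilon|\xi|^{D+1}\le\tfrac12|\xi|^D\qquad(|\xi|\le1).$$

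Consequently $V^1(x(t))=0$ for $t\le0$, whereas for $0<t<1/2$,

$$V^1(x(t))\ge\tfrac12\,\mathbb P\big(|\xi|^D<2t/3\big)\ge ct^{d/D}\ge ct^k.$$

A $C^k$ function that vanishes for $t\le0$ is $o(t^k)$ at zero. Thus $V^1$ is not $C^k$. ∎

Let $d_k(n)$ be the least $d$ with the following property: for all $m$, all locally bounded Borel $v$, and all $h,\rho$ satisfying Assumption 2.1, there is $N$ such that $V_\theta\in C^k(\mathbb R^n)$ for almost every $\theta\in\Theta_N$.

**Corollary 3.6** (the threshold). *For each fixed integer $k\ge1$,*

$$d_k(n)=\frac{\log n}{\log\beta_k}+O(\log\log n),\qquad\beta_k=\frac{(k+1)^{1+1/k}}{k}.$$

*Proof.* If $D=d/k+O(1)$, Stirling's formula shows that the logarithms of $\binom{d+D}{d}$ and $\binom{d+D-1}{d}$ both equal $d\log\beta_k+O(\log(d+1))$. Use Theorem 3.2 with $D=\lfloor(d-1)/k\rfloor$ and Theorem 3.5 with the least even $D\ge d/k$. For large $n$, the property then holds for all $d\ge\log n/\log\beta_k+C\log\log n$ and fails for all $d\le\log n/\log\beta_k-C\log\log n$. ∎

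For example, let $k=1$ and $n=10^6$. Condition (1.4) holds for $d=20$ and $D=19$, since $\binom{38}{20}>3.35\cdot10^{10}>31920\,n$. Theorem 3.5 applies for $d=D=10$, since $\binom{20}{10}=184756$.

## 4. The exchange rule for gradient and expectation

We now compute the gradient when $v=v(r)$ is semialgebraic. For use at a minimizer, the formula must hold at every $x$, including points where the jump surface in the scenario space is singular. We begin with standard consequences of semialgebraic geometry [4].

**Lemma 4.1.** *Let $v:\mathbb R^m\to\mathbb R$ be bounded, compactly supported, and semialgebraic. There is a semialgebraic partition $\mathbb R^m=U\cup\Sigma\cup Z$ such that:*

(i) *$U$ is open, $v$ is $C^1$ on $U$, and $Z$ is closed with dimension at most $m-2$.*

(ii) *$\Sigma$ is a $C^2$ hypersurface, and near each of its points $v$ has continuous one-sided limits $v^\pm$. If $\nu$ is the unit normal pointing to the $+$ side, then $J:=(v^+-v^-)\nu$ is continuous and independent of the orientation.*

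(iii) *The distributional gradient of $v$ is the finite measure*
$$Dv=\nabla v\,\mathbf 1_U\,dr+J\,\mathcal H^{m-1}|_\Sigma.$$
*Its total variation on any cube of side $t$ is at most $Ct^{m-1}$.*

*Proof.* Take a $C^2$ cell decomposition adapted to $v$, and let $U$ be the union of the open cells. Put into $Z$ the closures of the cells of dimension at most $m-2$ and the frontiers of the cells of dimension $m-1$.

The frontier of the graph of $v|_U$ has dimension at most $m-1$. The points over which it has an infinite fiber therefore form a set of dimension at most $m-2$. Add the closure of this set to $Z$, and let $\Sigma$ be what remains. At a point of $\Sigma$, the cluster set of $v$ from either side is nonempty, connected, and finite, hence a single point. This proves (i) and (ii).

By the monotonicity theorem and uniform finiteness, the variation of $v$ on lines parallel to the axes is uniformly bounded. Almost every such line avoids $Z$ and crosses $\Sigma$ transversally at finitely many points. Integration by parts on these lines and the area formula give (iii). ∎

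Split the set $\{\xi\in\mathbb R^d:h_\theta(x,\xi)\in\Sigma\}$ into two parts: the *tangency set* $\mathcal T(x,\theta)$, on which $\nabla_\xi h_\theta^T\nu(h_\theta)=0$, and the remaining hypersurface $\Sigma(x,\theta)$.

**Theorem 4.2.** *Let $v$ be as in Lemma 4.1, and let $\rho$ be continuous. Suppose that (1.4) holds with $k=1$ and that $N\ge\max\{D,2n+1\}$. Then, for almost every $\theta\in\Theta_N$ and every $x\in\mathbb R^n$, we have $h_\theta(x,\xi)\in U$ almost surely, $\mathbb E|\nabla v(h_\theta)|<\infty$, and*

$$\nabla V_\theta(x)=\mathbb E\big[\nabla_xh^T\nabla v(h_\theta)\big]+\int_{\Sigma(x,\theta)}\frac{\nabla_xh^TJ(h_\theta)}{|\nabla_\xi h_\theta^T\nu(h_\theta)|}\,\rho\,d\mathcal H^{d-1}.\tag{4.1}$$

*The surface integral converges absolutely.*

*Proof.* The first assertion follows from Lemma 3.1. Fix an admissible $s>1$ and closed balls $\mathcal X$ and $B$. For continuous functions $a$ on $U$ and $b$ on $\Sigma$, and a bounded weight $w$ vanishing for $\xi\notin K$, define

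$$I(a,b;w)(x,\theta):=\int_{\{h_\theta\in U\}}w\,a(h_\theta)\,d\xi+\int_{\Sigma(x,\theta)}\frac{w\,b(h_\theta)}{|\nabla_\xi h_\theta^T\nu|}\,d\mathcal H^{d-1}.$$

Write $\mu_{a,b}=a\mathbf 1_U\,dr+b\,\mathcal H^{m-1}|_\Sigma$. With $W=\rho\nabla_xh^T$, the right side of (4.1) is $I(\nabla v,J;W)$. We shall prove that it is continuous in $x$ and equals $\nabla V_\theta$ on a dense set.

*Step 1: two properties of $I$.* Near a point of $\Sigma(x,\theta)$, the implicit function theorem represents this hypersurface as a graph that varies continuously in $C^1$ with $(x,\theta)$. A partition of unity therefore shows that $I$ is continuous at $(\bar x,\bar\theta)$ under the following conditions: $a$ and $b$ have compact supports in $U$ and $\Sigma$, and $w(x,\xi)$ is continuous and vanishes for $\xi$ outside a compact set disjoint from $\mathcal T(\bar x,\bar\theta)$.

The same local representation, with an increasing sequence of compactly supported cutoffs, shows that $I(a,b;\mathbf 1_Q)$ is lower semicontinuous when $a,b\ge0$ and $Q$ is open.

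Next, regard $t\in\mathbb R^m$ as a constant polynomial. For nonnegative $a,b,w,\phi$,

$$\int\phi(t)\,I(a,b;w)(x,\theta+t)\,dt\le\int w\int\phi(r-h_\theta(x,\xi))\,d\mu_{a,b}(r)\,d\xi.\tag{4.2}$$

The volume terms agree by Fubini's theorem. For the surface terms, consider the hypersurface $\{(\xi,t):h_\theta(x,\xi)+t\in\Sigma\}$, whose normal is proportional to $(\nabla_\xi h_\theta^T\nu,\nu)$. Apply the coarea formula to its two coordinate projections. The two sides of (4.2) agree, except that the left side omits the pairs $(r,\xi)\in\Sigma\times K$ with $\nabla_\xi h_\theta(x,\xi)^T\nu(r)=0$.

For fixed $(x,r,\xi)$, this equation defines a proper affine subspace of $\Theta_N$. Thus, for each $x$ and almost every $\theta$, the omitted pairs form a null set and equality holds in (4.2). By linearity, the equality then extends to signed or vector data with $\mu_{a,b}$ finite and $\phi$ bounded.

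*Step 2: a uniform estimate.* For $i\ge1$, let $\mathcal Q_i$ be the family of open cubes in $K$ with side $2^{1-i}$ and vertices in $2^{-i}\mathbb Z^d$. It covers $(0,1)^d$, and no point is covered more than $2^d$ times. For $0\le a\le|\nabla v|$ and $0\le b\le|J|$, put

$$G_i(a,b)(\theta):=\max_{Q\in\mathcal Q_i}\sup_{x\in\mathcal X}I(a,b;\mathbf 1_Q)(x,\theta).$$

We claim that

$$\int_BG_i(a,b)\,d\theta\le C\sum_{j\ge0}\min\{2^{-js},2^{-id}\}\,\min\{2^j,2^{jm}\mu_{a,b}(\mathbb R^m)\}.\tag{4.3}$$

Let $\phi_l$ be a sequence of even, nonnegative mollifiers with shrinking supports, and put $u_l=\phi_l*\mu_{a,b}$. Lower semicontinuity and (4.2) give

$$I(a,b;\mathbf 1_Q)(x,\theta)\le\liminf_{l\to\infty}\int_Qu_l(h_\theta(x,\xi))\,d\xi.$$

Each $u_l$ is bounded and continuous, so $u_l=\sum_j\Delta_ju_l$ everywhere. Summing over cubes of side $2^{-j}$ and using Lemma 4.1(iii), we find $\|\Delta_j\mu_{a,b}\|_\infty\le C2^j$. Hence

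$$\|\Delta_ju_l\|_\infty\le C\min\{2^j,2^{jm}\mu_{a,b}(\mathbb R^m)\}.$$

Estimate each term either by (2.4) or by the volume of $Q$. Fatou's lemma then gives (4.3).

Choose continuous cutoffs $\chi_l,\chi_l'$ with values in $[0,1]$, compactly supported in $U$ and $\Sigma$, respectively, and increasing to one. Since $s>1$, dominated convergence applies to the series in (4.3). We conclude that, for almost every $\theta\in B$,

$$\begin{gathered}G_1(|\nabla v|,|J|)<\infty,\qquad\inf_iG_i(|\nabla v|,|J|)=0,\\ \inf_lG_1\big((1-\chi_l)|\nabla v|,(1-\chi_l')|J|\big)=0.\end{gathered}\tag{4.4}$$

The first property proves both integrability assertions.

*Step 3: tangency sets are finite.* Polynomials of degree $2n+1$ interpolate arbitrary values and gradients at any $n+1$ distinct points. Indeed, one can multiply an arbitrary affine function by the squares of $n$ affine functions, each vanishing at one of the other points and not at the chosen one.

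The conditions $r\in\Sigma$ and $A^T\nu(r)=0$ define a $C^1$ submanifold of codimension $d+1$ in the space of pairs $(r,A)\in\mathbb R^m\times\mathbb R^{m\times d}$. Hence the tuples $(x,\xi_0,\dots,\xi_n,\theta)$ with distinct $\xi_i\in\mathcal T(x,\theta)$ form a $C^1$ manifold of dimension

$$n+(n+1)d+\dim\Theta_N-(n+1)(d+1)=\dim\Theta_N-1.$$

Its projection to $\Theta_N$ is null. For almost every $\theta$, therefore, every $\mathcal T(x,\theta)$ has at most $n$ points.

*Step 4: continuity.* Fix such a $\theta$ satisfying (4.4), an interior point $\bar x$ of $\mathcal X$, and $\varepsilon>0$. Choose $i$ and $l$ so that the two quantities under the infima in (4.4) are less than $\varepsilon$. Take a continuous $\chi:\mathbb R^d\to[0,1]$ that equals one near $\mathcal T(\bar x,\theta)\cap\Xi$ and is supported in a union of at most $n$ cubes of $\mathcal Q_i$. On $\mathcal X$ we have

$$\big|I(\nabla v,J;W)-I(\chi_l\nabla v,\chi_l'J;(1-\chi)W)\big|\le C(n+1)\varepsilon.$$

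The second function is continuous at $\bar x$ by Step 1. Since $\varepsilon$ is arbitrary, so is the first.

*Step 5: identification.* Fix $x$ and $\Phi\in C_c^\infty(\Theta_N)$. Write $\theta=\theta'+t$ with $\theta'(0)=0$. By (3.1) we may differentiate under the integral in $\theta$. Substituting $r=h_{\theta'}(x,\xi)+t$, we obtain

$$\begin{aligned}\int\Phi(\theta)\nabla V_\theta(x)\,d\theta&=\nabla_x\iiint\rho(\xi)\,\Phi(\theta'+r-h_{\theta'}(x,\xi))\,v(r)\,dr\,d\xi\,d\theta'\\&=\iint W(x,\xi)\int\Phi(\theta'+r-h_{\theta'}(x,\xi))\,dDv(r)\,d\xi\,d\theta'\\&=\int\Phi(\theta)\,I(\nabla v,J;W)(x,\theta)\,d\theta.\end{aligned}$$

The last line is the equality case of (4.2). Thus, for almost every $\theta$, (4.1) holds at all rational $x$. Both sides are continuous in $x$, by Theorem 3.2 and Step 4, so it holds everywhere. ∎

## 5. Optimality conditions

### 5.1. Normal and abnormal multipliers

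We include the right-hand sides among the second stage parameters. Thus $r=(r_0,r_1,r_2)$ and

$$f_2=f_2(r_0,y,z),\qquad F=F_0(r_0,y,z)+r_1,\qquad\psi=\psi_0(r_0,y,z)+r_2.$$

Any problem (1.1)–(1.2) takes this form after zero components are appended to $h$.

**Assumption 5.1.**

(a) The functions $f_2,F_0,\psi_0$ are $C^1$ and semialgebraic, and $\mathcal C$ is closed and semialgebraic.

(b) The set $X$ is compact. There are an open set $\mathcal O\supset h(X\times\Xi)$ and a compact set $Y$ such that $\mathcal P(r)$ has an optimal solution in $Y$ for every $r\in\mathcal O$.

Part (b) imposes no stability on the equilibria. For instance, the required solutions exist when $y$ and $\psi$ are absent and $\mathcal C$ is nonempty, compact, and convex, as in (1.3).

Shrink $\mathcal O$ to a finite union of open balls, and redefine $v$ to be zero outside it. Then $v$ is bounded and compactly supported, and it is semialgebraic by the Tarski–Seidenberg theorem. Let $U,\Sigma,J$ be given by Lemma 4.1. Where $J\ne0$ we take $\nu=J/|J|$, so that $v^+>v^-$.

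**Definition 5.2** (S-multipliers). For $i\in\{0,1\}$ let

$$L^i:=i\,f_2+\langle\gamma,\psi\rangle+\langle\eta,F\rangle.$$

At a feasible point $(y,z)$ of $\mathcal P(r)$, let $S^i(r,y,z)$ be the set of $(\gamma,\eta)$ satisfying

$$\nabla_yL^i=0,\qquad-(\nabla_zL^i,\eta)\in\widehat{\mathcal N}_{\operatorname{gph}\mathcal N_{\mathcal C}}(z,-F),\qquad0\le\gamma\perp-\psi\ge0.$$

The elements of $S^1$ are *normal* multipliers, and those of $S^0$ are *abnormal* multipliers.

Regular normals are limiting normals. Hence the elements of $S^1$ are M-multipliers in the sense of [22], and NNAMCQ implies $S^0=\{0\}$. When $\mathcal C$ is the nonnegative orthant, $S^1$ is the usual set of strong stationarity multipliers. Part (i) of the next lemma is the standard envelope argument.

**Lemma 5.3.** *Let Assumption 5.1 hold, and let $r\in\mathcal O$.*

(i) *If $r\in U$, then $(\gamma,\eta)=(\nabla_{r_2}v(r),\nabla_{r_1}v(r))$ belongs to $S^1(r,y,z)$ for every optimal solution $(y,z)$, and $\nabla v(r)=\nabla_rL^1$.*

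(ii) *If $r\in\Sigma$ and $J(r)\ne0$, then there are a feasible point $(y^-,z^-)$ with cost $v^-(r)$ and a nonzero multiplier in $S^0(r,y^-,z^-)$ for which $\nu(r)=\nabla_rL^0$.*

*Proof.* For $(z,e)\in\operatorname{gph}\mathcal N_{\mathcal C}$ and $t\ge0$, define

$$\Psi(r_0,y,z,e,t):=\big(r_0,\ -F_0(r_0,y,z)-e,\ -\psi_0(r_0,y,z)-t\big).$$

The point $(y,z)$ is feasible for the parameter $\Psi$. Hence $v\circ\Psi\le f_2$ whenever $\Psi\in\mathcal O$.

Suppose that $g$ is $C^1$ near $r$, and that $i f_2-g\circ\Psi$ has a local minimum, subject to these constraints, at a point where $\Psi=r$. Put $\eta=\nabla_{r_1}g(r)$ and $\gamma=\nabla_{r_2}g(r)$. The gradient of $if_2-g\circ\Psi$ at that point is

$$(\nabla_{r_0}L^i-\nabla_{r_0}g,\ \nabla_yL^i,\ \nabla_zL^i,\ \eta,\ \gamma).$$

Fermat's rule [16, Theorem 6.12] gives $(\gamma,\eta)\in S^i$ and $\nabla g(r)=\nabla_rL^i$.

Part (i). Take $i=1$ and $g=v$.

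Part (ii). Approach $r$ from the lower side and choose optimal solutions in $Y$. Since $\operatorname{gph}\mathcal N_{\mathcal C}$ is closed, a cluster point $(y^-,z^-)$ is feasible for $\mathcal P(r)$, and its cost is $v^-(r)$.

Let $g$ be a local defining function of $\Sigma$ with $\nabla g(r)=\nu(r)$, and put $\bar v=(v^+(r)+v^-(r))/2$. Near the point corresponding to $(y^-,z^-)$ we have $v\circ\Psi\le f_2<\bar v$. On the other hand, $v>\bar v$ at all parameters near $r$ with $g>0$. Therefore $g\circ\Psi\le0$ locally, and the preceding argument applies with $i=0$. The multiplier is nonzero because $\nabla_rL^0=\nu(r)\ne0$. ∎

### 5.2. First order necessary optimality conditions

Write $\nabla_xL^i:=\nabla_xh^T\nabla_rL^i$ and $\nabla_\xi L^i:=\nabla_\xi h_\theta^T\nabla_rL^i$. The *jump surface* at $x$ is

$$\Gamma(x):=\{\xi\in\Sigma(x,\theta):\rho(\xi)>0,\ J(h_\theta(x,\xi))\ne0\}.$$

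**Theorem 5.4.** *Let Assumption 5.1 hold, and let $\rho$ be continuous. Suppose that (1.4) holds with $k=1$ and that $N\ge\max\{D,2n+1\}$. For almost every $\theta$ in a neighborhood of zero in $\Theta_N$, the function $V_\theta$ is $C^1$ near $X$, and the following statements hold at every $x\in X$.*

(i) *There is an integrable function $(\gamma(\xi),\eta(\xi))$ which, for almost every scenario, is a normal S-multiplier at every optimal solution of $\mathcal P(h_\theta(x,\xi))$. The vector $\nabla_xL^1$ does not depend on the solution chosen.*

(ii) *For each $\xi\in\Gamma(x)$ there is a nonzero abnormal multiplier at a feasible point of cost $v^-$, such that*

$$\nabla V_\theta(x)=\mathbb E[\nabla_xL^1]+\int_{\Gamma(x)}(v^+-v^-)\frac{\nabla_xL^0}{|\nabla_\xi L^0|}\,\rho\,d\mathcal H^{d-1}.\tag{5.1}$$

*Both integrals converge absolutely.*

(iii) *If $x$ is a local minimizer of $f_1+V_\theta$ on $X$, then*

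$$0\in\nabla f_1(x)+\mathbb E[\nabla_xL^1]+\int_{\Gamma(x)}(v^+-v^-)\frac{\nabla_xL^0}{|\nabla_\xi L^0|}\,\rho\,d\mathcal H^{d-1}+\widehat{\mathcal N}_X(x).\tag{5.2}$$

*The exceptional set of $\theta$ does not depend on $f_1$.*

*Proof.* By compactness, $h_\theta(x,\xi)\in\mathcal O$ for all small $\theta$, all $x$ near $X$, and all $\xi\in\Xi$. The redefinition of $v$ outside $\mathcal O$ therefore does not affect $V_\theta$ near $X$. Theorems 3.2 and 4.2 apply.

Part (i). Use the multipliers of Lemma 5.3(i). They are components of $\nabla v(h_\theta(x,\xi))$, which is defined almost surely and is integrable by Theorem 4.2.

Part (ii). By Lemma 5.3 we may substitute $\nabla v=\nabla_rL^1$ and $\nu=\nabla_rL^0$ in (4.1).

Part (iii). Apply Fermat's rule to the $C^1$ function $f_1+V_\theta$. ∎

If $v$ is continuous on $\mathcal O$, then $\Gamma(x)$ is empty. Condition (5.2) then has the form of [22, Theorem 4.7], obtained here for generic problems without assuming MPEC linear independence. In general the surface term is essential.

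*Example* 5.5. Take the second stage (1.3), $n=1$, and $h(x,\xi)=x-\xi^{(1)}$, where $\xi^{(1)}$ is the first component of $\xi$. Let $\rho$ be continuous and positive at some point with first component $x_0$. Put $X=[x_0-1,x_0+1]$ and $f_1(x)=2(x-x_0)^2$.

For small $\theta$, the derivative of $h_\theta$ in $\xi^{(1)}$ does not vanish on $K$. Thus $V_\theta(x)=\mathbb P(h_\theta<0)$ is $C^1$, and

$$V_\theta'(x_0)=-\int_{\{h_\theta(x_0,\cdot)=0\}}\frac{\rho}{|\nabla_\xi h_\theta|}\,d\mathcal H^{d-1}<0.$$

Since $0\le V_\theta\le1$, every global minimizer lies in the interior of $X$. By the last display it differs from $x_0$.

For $r\ne0$, every M-multiplier at the optimal solution of (1.3) has $\eta=0$. Hence $\nabla_xL^1=0$ almost surely, and (5.2) without its surface term would force $x=x_0$. The scenario-wise condition therefore fails at every global minimizer, for all small $\theta$, although NNAMCQ holds at the second stage solution with probability one.

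## 6. Final comments

Above the threshold, a generic two-stage SMPEC is a $C^k$ optimization problem, even when its second stage value is discontinuous. For $k=2$ and twice differentiable first stage data, the classical second order theory of nonlinear programming therefore applies as well.

Sampling does not preserve this smoothness. At a fixed $x$, sample averages of $\nabla_xL^1$ converge to the first term of (5.1) only. Methods that use only scenario multipliers, which are justified for Lipschitz recourse [21, 22], can thus target the wrong equation when equilibria disappear, as Example 5.5 shows.

Our results have three limitations. They concern almost every nonlinear perturbation, so they do not decide smoothness for a prescribed instance or within the class of models affine in $\xi$. The exponents are independent of the size of the second stage, but the constants are not. Finally, the threshold is determined only up to $O(\log\log n)$. In particular, (1.4) requires $d\ge8$ when $k=1$, and we have not found the exact threshold in small dimensions.
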